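\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\step}[1]{\par\smallskip\textbf{\textit{#1:}}}

\title{\LARGE \bf
Two-stage linear plants can hide oscillations under antithetic feedback,\\ but only if the sensor is in excess
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
We ask whether local stability implies global stability for the two-stage linear model of gene expression under antithetic feedback. It does if, at equilibrium, the actuator species is at least as abundant as the sensor species: for every annihilation rate, global asymptotic stability holds for all gains up to and including the first Hopf bifurcation. With the sensor in excess the implication can fail, and for a slowly degrading protein an attracting periodic orbit can coexist with an equilibrium that passes the Routh-Hurwitz test by an arbitrarily large factor.
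\end{abstract}

\section{Introduction}
The standard test case for the antithetic controller of Briat, Gupta and Khammash~\cite{briat2016} is gene expression, modelled as a linear plant with two stages. Design rules for this loop come from its linearization \cite{olsman2019,briat2020}, and one would like to know if they survive large perturbations. For one stage, Jongeneel~\cite{jongeneel2026} recently proved global asymptotic stability for all parameters. For two stages the loop can oscillate, so the question becomes whether the linearization detects all oscillations. We prove that it does when the sensor species is not in excess at equilibrium, and that in general it does not.

\section{Antithetic feedback}
Consider, on $\mathbb{R}^4_{\geq 0}$, the system
\begin{equation}
\label{equ:sys}
\begin{aligned}
\dot{x}_1&=-\gamma_1x_1+k_1z_1, &\quad \dot{z}_1&=r-\mu z_1z_2,\\
\dot{x}_2&=-\gamma_2x_2+k_2x_1, &\quad \dot{z}_2&=\theta x_2-\mu z_1z_2,
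\end{aligned}
\end{equation}
with all parameters in $\mathbb{R}_{>0}$. The plant consists of mRNA $x_1$ and protein $x_2$, and the controller of the actuator $z_1$ and the sensor $z_2$. Put $A:=\gamma_1+\gamma_2$, $B:=\gamma_1\gamma_2$ and $P:=\mu r$. The only equilibrium has $x_2^*=r/\theta$, $x_1^*=\gamma_2x_2^*/k_2$ and, in the notation of \cite{jongeneel2026},
\begin{align*}
\beta:=\mu z_2^*=\theta k_1k_2/B,\qquad \alpha:=\mu z_1^*=P/\beta.
\end{align*}
We call $\beta$ the \textit{gain}. The sensor is \textit{in excess} if $z_2^*>z_1^*$, that is, if $\beta>\sqrt{P}$. All positive values of $(\alpha,\beta,\gamma_1,\gamma_2)$ occur.

We start with the local picture. With $\sigma=\alpha+\beta$, $K=BP$ and $M(\lambda):=\lambda(\lambda+\gamma_1)(\lambda+\gamma_2)$, the characteristic polynomial at the equilibrium is
\begin{align*}
\chi(\lambda)=(\lambda+\sigma)M(\lambda)+K.
\end{align*}
By the Routh-Hurwitz criterion, $\chi$ is Hurwitz if $P<\Lambda(\sigma)$ and has roots with positive real part if $P>\Lambda(\sigma)$, where
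\begin{align*}
\Lambda(\sigma):=\frac{A\sigma(\sigma+\gamma_1)(\sigma+\gamma_2)}{(\sigma+A)^2}
=\frac{A\sigma^2}{\sigma+A}+\frac{AB\sigma}{(\sigma+A)^2}.
\end{align*}
If $K=B\Lambda(\sigma)$, then with $S:=\sigma+A$ and $\omega^2:=B\sigma/S$,
\begin{equation}
\label{equ:factor}
\chi(\lambda)=(\lambda^2+\omega^2)\big((\lambda+A)(\lambda+\sigma)+AB/S\big).
\end{equation}
The first expression for $\Lambda$ shows that it is increasing, with $\Lambda(\sigma)/\sigma\to A$ as $\sigma\to\infty$. The second shows that $\Lambda(\sigma)/\sigma^2$ decreases from $+\infty$ to $0$, and that
\begin{equation}
\label{equ:smallgain}
\beta\leq A\implies \Lambda(\sigma)>\frac{\beta\sigma^2}{\sigma+\beta}>\beta(\sigma-\beta)=P.
\end{equation}

Now fix $P$ and raise the gain. Then $\sigma=\beta+P/\beta$ falls to $2\sqrt{P}$ and rises again. Let $P^*$ be the unique positive solution of $P^*=\Lambda(2\sqrt{P^*})$; it exceeds $9A^2/4$. If $P\leq P^*$, no gain produces an unstable eigenvalue. If $P>P^*$, there are two Hopf points $\beta_-<\sqrt{P}<\beta_+$, with $\beta_-\beta_+=P$, and unstable eigenvalues are present exactly for $\beta\in(\beta_-,\beta_+)$. By \eqref{equ:smallgain}, $\beta_->A$. Since $1/\beta_-+1/\beta_+=\sigma/\Lambda(\sigma)$ at these points, we have $\beta_-\to A$ and $\beta_+\to\infty$ as $P\to\infty$. Note that $\chi$ is symmetric in $\alpha$ and $\beta$, so the spectrum cannot tell the two stable ranges of gains apart.

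These local facts are essentially known. Olsman \textit{et al.}~\cite{olsman2019} found the stability threshold in the limit $\mu\to\infty$, and Briat~\cite{briat2020} gave conditions for local stability at every annihilation rate, or at every gain. Globally, all solutions are bounded \cite{wafi2026}, and an omega-limit set that avoids the equilibrium is a periodic orbit \cite{margaliot2025}. Neither result excludes periodic orbits when the equilibrium is stable. Regional numerical certificates for particular parameters appear in \cite{olsman2020}. Coexistence of a stable equilibrium and a limit cycle has been seen in simulations of a \textit{nonlinear} plant, see \cite{olsman2019} and \cite[\S 5]{olsman2020}. For \eqref{equ:sys}, our first result is the following.

\begin{theorem}[Global asymptotic stability]
\label{thm:GAS}
The equilibrium of \eqref{equ:sys} is globally asymptotically stable on $\mathbb{R}^4_{\geq0}$ if $P\leq P^*$, and also if $P>P^*$ and $\beta\leq\beta_-$. In particular, when $z_1^*\geq z_2^*$, it is globally asymptotically stable if and only if $\chi$ has no root with positive real part.
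\end{theorem}
\begin{proof}
We follow the strategy of Li and Muldowney~\cite{li1995}: periodic orbits are excluded by showing that each of them would be attracting. The main step is inequality \eqref{equ:key} below, which bounds Floquet exponents using only a time average and is exact at the Hopf point.

\step{Limit sets}
For completeness we recall why solutions are bounded, along the lines of \cite{wafi2026}. As $\dot z_1\leq r$, solutions exist for all $t\geq0$. Suppose that $z_1$ reaches a large level $R$ for the first time at $t$. Then $t\geq1$ and $R-r\leq z_1\leq R$ on $[t-1,t]$. Hence $x_2\geq cR$ on $[t-1/2,t]$, and $\dot z_2\geq\theta cR-\mu Rz_2$ gives $z_2(t)\geq c'$, with $c,c'>0$ independent of $R$. For large $R$ this yields $\dot z_1(t)<0$, a contradiction. So $z_1$ is bounded, and with it $x_1$ and $x_2$. Next, $N:=z_2+(\theta/\gamma_2)x_2+(\theta k_2/B)x_1$ satisfies $\dot N=z_1(\beta-\mu z_2)$, so $z_2$ is bounded. Consequently, $z_1$ is bounded away from $0$ for $t\geq1$.

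Let $m:=\mu(z_1-z_2)$, $u:=z_1/z_1^*$, $w:=\ln(u)$ and $y_i:=x_i/x_i^*$. Then
\begin{equation}
\label{equ:cyclic}
\begin{aligned}
\dot m&=P(1-y_2), & \dot w&=m-\alpha e^w+\beta e^{-w},\\
\dot y_1&=\gamma_1(e^w-y_1), &\quad \dot y_2&=\gamma_2(y_1-y_2).
\end{aligned}
\end{equation}
This is a monotone cyclic feedback system: each equation involves only its own variable and the preceding one, and the derivative with respect to the latter never vanishes. For such systems, the omega-limit set of a bounded orbit contains an equilibrium or is a periodic orbit \cite{malletparet1990}.

\step{The compound equation}
Take a nonconstant $T$-periodic solution and write $\av{\cdot}$ for the average over one period. Averaging \eqref{equ:cyclic} gives $\av{u}=\av{y_1}=\av{y_2}=1$. In the coordinates $(m,w,y_1/\gamma_1,y_2/B)$, the variational equation is
\begin{equation}
\label{equ:var}
\begin{aligned}
\dot v_1&=-Kv_4, & \dot v_2&=v_1-sv_2,\\
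\dot v_3&=uv_2-\gamma_1v_3, &\quad \dot v_4&=v_3-\gamma_2v_4,
\end{aligned}
\end{equation}
with $K=BP$ and damping $s=\alpha u+\beta/u$. We keep $u$ fixed, but for now allow any $K>0$ and any continuous $T$-periodic $s$. Let $\ell(K,s)$ be the sum of the two largest real parts of the Floquet exponents of \eqref{equ:var}.

For two solutions $v,\hat v$, the minors $X_{ij}:=v_i\hat v_j-v_j\hat v_i$ satisfy the second compound equation \cite{muldowney1990},
\begin{equation}
\label{equ:compound}
\begin{aligned}
\dot X_{12}&=-sX_{12}+KX_{24},\\
\dot X_{13}&=-\gamma_1X_{13}+uX_{12}+KX_{34},\\
\dot X_{14}&=-\gamma_2X_{14}+X_{13},\\
\dot X_{23}&=-(s+\gamma_1)X_{23}+X_{13},\\
\dot X_{24}&=-(s+\gamma_2)X_{24}+X_{14}+X_{23},\\
\dot X_{34}&=-AX_{34}+uX_{24}.
\end{aligned}
\end{equation}
Its matrix is Metzler and irreducible, so its monodromy matrix is positive, with Perron root $e^{\ell T}$. Thus there is a positive solution with $X(t+T)=e^{\ell T}X(t)$, which we call the \textit{Perron solution}. Up to scaling, $X(0)$ is the limit of the iterates of any nonzero nonnegative vector. Starting from the minors of a coordinate plane, we see that $X$ consists of the minors of a plane of solutions of \eqref{equ:var}. This \textit{Perron plane} is invariant under the shift by $T$.

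If $Y$ is a positive supersolution of \eqref{equ:compound} with $Y(T)=e^{\ell'T}Y(0)$, then $\ell\leq\ell'$, strictly so unless $Y$ is a solution. This follows from variation of constants, after pairing with the left Perron vector. It has two consequences. First, $\ell$ is increasing in $K$ and strictly decreasing in $s$. Second, $\ell$ is convex in $s$, as in Kingman's classical argument~\cite{kingman1961}. Indeed, if $X^0$ and $X^1$ are the Perron solutions for $s_0$ and $s_1$, then by the AM-GM inequality the componentwise mean $(X^0)^{1-\vartheta}(X^1)^{\vartheta}$ is a supersolution for $(1-\vartheta)s_0+\vartheta s_1$.

We claim that, for every $\sigma>0$,
\begin{equation}
\label{equ:key}
\ell\big(B\Lambda(\sigma),\,\sigma+a(u-1)\big)\leq0
\end{equation}
whenever $a=0$ or $0<a\leq\sigma-2A$. By convexity, it suffices to prove \eqref{equ:key} for $a=0$ and, when $\sigma>2A$, for a single value $a\geq\sigma-2A$. In the next two steps, $K=B\Lambda(\sigma)$.

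\step{Constant damping}
Let $s=\sigma$ and $D:=d/dt$. Then \eqref{equ:var} is equivalent to $(D+\sigma)M(D)v_2+Kuv_2=0$. This equation and $B\Lambda(\sigma)$ are both symmetric in $(\sigma,\gamma_1,\gamma_2)$, so we may assume that $\sigma$ is the smallest of the three. The function $\phi:=e^{St/4}v_2$ solves $L\phi=0$, for
\begin{align*}
L=D^4+c_2D^2+c_1D+c_0+Ku,
\end{align*}
where $\lambda^4+c_2\lambda^2+c_1\lambda+c_0$ has the roots $S/4$, $S/4-\sigma$, $S/4-\gamma_1$ and $S/4-\gamma_2$. Their pairwise sums are $\pm e_j$, with
\begin{align*}
e_1=S/2-\sigma,\quad e_2=S/2-\gamma_1,\quad e_3=S/2-\gamma_2,
\end{align*}
and $|e_j|\leq e_1$. Put $f(p):=(p^2+c_2)^2-4c_0$. Descartes' resolvent of the quartic is the identity
\begin{align*}
g(p):=f(p)-\frac{c_1^2}{p^2}=\frac{1}{p^2}\prod_{j=1}^3(p^2-e_j^2).
\end{align*}
It gives $g(S/2)=4K$, as well as $-2c_2=\sum_je_j^2$ and $c_1^2=\prod_je_j^2$. For $p>e_1$ we therefore have $f''(p)\geq6p^2\geq6c_1^2/p^4$. So $f$ and $g$ are convex on $(e_1,\infty)$, and by the product formula $g$ is strictly increasing there.

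The Wronskian of the two functions $\phi$ spanning the Perron plane is $-e^{St/2}X_{12}\neq0$. Hence they span the kernel of an operator $D^2-pD+q$ with smooth $T$-periodic coefficients, where
\begin{align*}
p=S/2+\dot X_{12}/X_{12}=e_1+KX_{24}/X_{12}>e_1.
\end{align*}
In particular, $\av{p}=S/2+\ell$. This operator is a right factor of $L$, say
\begin{align*}
L=(D^2+pD+\dot p+\hat q)(D^2-pD+q).
\end{align*}
Comparing coefficients, with $n:=q-\hat q$, we find
\begin{align*}
q+\hat q&=\dot p+p^2+c_2,\qquad \dot n+pn=c_1,\\
c_0+Ku&=q\hat q+D(\dot q+pq).
\end{align*}
Averaging the last equation and using $\av{u}=1$ results in
\begin{equation}
\label{equ:identity}
4K=\av{\dot p^2}+\av{f(p)}-\av{n^2}.
\end{equation}
As $p>0$, the equation $\dot\psi+p\psi=1$ has a unique periodic solution, and it is positive. Write it as $1/\nu$. Then $n=c_1/\nu$ and $p=\nu+\dot\nu/\nu$, so that $\av{\nu}=\av{p}$ and $\min\nu\geq\min p>e_1$. By convexity of $f$,
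\begin{align*}
\av{f(p)}\geq\av{f(\nu)+f'(\nu)\dot\nu/\nu}=\av{f(\nu)}.
\end{align*}
Now \eqref{equ:identity} and Jensen's inequality give
\begin{align*}
g(S/2)=4K\geq\av{g(\nu)}\geq g(S/2+\ell),
\end{align*}
that is, $\ell\leq0$.

\step{A pole-zero cancellation}
Let $\sigma>2A$. We choose the slope $a$ so that one mode of \eqref{equ:var} does not feel $u$. Since $(\sigma-A)^2>A^2\geq4B$, there are $0<\delta\leq a$ with
\begin{align*}
a+\delta=\sigma-A,\qquad a\delta=AB/S.
\end{align*}
Here $\delta<\sqrt{B}<A$, so $a>\sigma-2A$, as required. With $b:=A+\delta=\sigma-a$, the damping is $s=b+au$. By \eqref{equ:factor} we have $\chi(-b)=0$, which says that
\begin{align*}
K=abQ,\qquad Q:=(b-\gamma_1)(b-\gamma_2).
\end{align*}
Note that $\delta^2<Q<b^2\leq(\sigma-\delta)^2$. Direct differentiation shows that
\begin{align*}
h(v):=v_2-v_1/b+a\big(v_3-(b-\gamma_1)v_4\big)
\end{align*}
satisfies $\dot h=-bh$ along \eqref{equ:var}, whatever the function $u$. So $\ker h$ is invariant. For the constant function $u\equiv1$, the Perron plane is the eigenplane of $\pm i\omega$, which lies in $\ker h$. Iterating its positive minors with the monodromy matrix of the given $u$, we find that the Perron plane of the given $u$ lies in $\ker h$ too.

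On $\ker h$ we have $\dot v_4=\delta v_4+(v_1-bv_2)/(ab)$, and thus
\begin{align*}
\dot X_{14}&=\delta X_{14}-X_{12}/a,\\
\dot X_{24}&=(\delta-s)X_{24}+X_{14}-X_{12}/(ab).
\end{align*}
This time, set $p:=KX_{24}/X_{12}$ and $q:=KX_{14}/X_{12}$. Both are positive and periodic, and
\begin{align*}
q=\dot p+\Pi(p),\qquad \Pi(p):=p^2-\delta p+Q>0.
\end{align*}
Averaging $\dot X_{12}/X_{12}$ and $\dot X_{14}/X_{14}$ gives
\begin{equation}
\label{equ:ell}
\ell=\av{p}-\sigma=\delta-bQ\av{1/q}.
\end{equation}
Abbreviate $\Pi_0:=\Pi(\sigma)$ and $\Pi_1:=\Pi'(\sigma)=2\sigma-\delta$. For $u\equiv1$, where $\ell=0$, \eqref{equ:ell} yields the identity $bQ=\delta\Pi_0$.

We bound $\av{1/q}$ using two tangent lines. First, $1/q\geq1/\Pi(p)-\dot p/\Pi(p)^2$, and the last term has zero average. Second, for $\xi:=p-\sigma>-\sigma$,
\begin{align*}
\Pi_0^2-\Pi(p)(\Pi_0-\Pi_1\xi)&=\xi^2(\Pi_1^2-\Pi_0+\Pi_1\xi)\\
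&\geq\xi^2\big((\sigma-\delta)^2-Q\big)\geq0,
\end{align*}
so $1/\Pi(p)\geq1/\Pi_0-\Pi_1\xi/\Pi_0^2$. As $\av{\xi}=\ell$, \eqref{equ:ell} turns into $\ell\leq(\delta\Pi_1/\Pi_0)\ell$. However,
\begin{align*}
\Pi_0-\delta\Pi_1=(\sigma-\delta)(\sigma-2\delta)+Q-\delta^2>0.
\end{align*}
Hence $\ell\leq0$, and \eqref{equ:key} is proved.

\step{Periodic orbits attract}
We return to $K=BP$ and $s=\alpha u+\beta/u$. Define
\begin{align*}
\beta_0:=\min\{\max\{\beta,A\},\sqrt{P}\},\qquad\alpha_0:=P/\beta_0,
\end{align*}
and put $\sigma_0:=\alpha_0+\beta_0$ and $a_0:=\alpha_0-\beta_0\geq0$. We have $P\leq\Lambda(\sigma_0)$: this is \eqref{equ:smallgain} if $\beta_0\leq A$, and otherwise $\beta_0\leq\beta$, so that it follows from the hypothesis of the theorem. Moreover,
\begin{equation}
\label{equ:minorant}
\alpha u+\beta/u\geq a_0u+2\beta_0=\sigma_0+a_0(u-1).
\end{equation}
If $\beta_0=\sqrt P$, then $a_0=0$ and \eqref{equ:minorant} is the AM-GM inequality. If $\beta_0<\sqrt P$, then $\beta_0\geq\beta$ and \eqref{equ:minorant} follows from
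\begin{align*}
\alpha u+\frac{\beta}{u}=\frac{P-\beta_0^2}{\beta}u+\Big(\frac{\beta_0^2}{\beta}u+\frac{\beta}{u}\Big).
\end{align*}
In this case also $\beta_0\geq A$, so $a_0\leq\sigma_0-2A$. Either way, \eqref{equ:key} applies to $(\sigma_0,a_0)$.

Since $u$ is not constant and $\alpha u+\beta/u$ is strictly convex in $u$, \eqref{equ:minorant} is strict at some time. Monotonicity of $\ell$ gives $\ell(BP,s)<0$. One Floquet multiplier equals $1$, so the other three lie in the open unit disc. Thus every periodic orbit is hyperbolic and attracting.

\step{From local to global}
Suppose that the equilibrium is locally asymptotically stable. By the first step, every solution converges to it or to a periodic orbit. The basins of these attractors are disjoint and relatively open, and they cover the connected set $\mathbb{R}^4_{\geq0}$. So the basin of the equilibrium is everything. This settles the case $P<\Lambda(\alpha+\beta)$.

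It remains to prove local asymptotic stability when $P=\Lambda(\alpha+\beta)$. Then $\beta\leq\sqrt P$, and all smaller gains, at the same $P$, fall under the case just settled. They admit no periodic orbits. Neither does $\beta$ itself, as a hyperbolic orbit would persist. By \eqref{equ:factor} there is an attracting two-dimensional center manifold, which continues to nearby gains \cite[Ch.~5]{kuznetsov2004}. The return map on it has no fixed point besides the equilibrium, so it moves all nearby points inward, or all of them outward. In the latter case, for a slightly smaller gain a given point would still move outward, while points close to the equilibrium move inward. This would produce a periodic orbit. Hence the motion is inward, which finishes the proof.
\end{proof}

Theorem~\ref{thm:GAS} shows that, for this plant, the local design rules of \cite{olsman2019,briat2020} are exact global ones. It also identifies how much of the parameter freedom in \cite{jongeneel2026} survives a second stage.

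\begin{corollary}[Exact design rules]
The equilibrium of \eqref{equ:sys} is globally asymptotically stable for all $\mu$ and $r$ if and only if
\begin{align*}
\theta k_1k_2\leq\gamma_1\gamma_2(\gamma_1+\gamma_2).
\end{align*}
It is so for all $\theta$, $k_1$ and $k_2$ if and only if $\mu r\leq P^*$.
\end{corollary}
\begin{proof}
The first condition reads $\beta\leq A$. As $\beta_->A$, both conditions are sufficient by Theorem~\ref{thm:GAS}. Conversely, the unstable interval $(\beta_-,\beta_+)$ is nonempty for $P>P^*$, and it contains any given $\beta>A$ once $P$ is large.
\end{proof}

\begin{remark}[Constant disturbances]
Add $d\geq0$ to $\dot x_1$, with $\varrho:=1-\theta k_2d/(Br)>0$, and let $\alpha=\mu z_1^*$ and $\beta=\mu z_2^*$ refer to the shifted equilibrium. In \eqref{equ:cyclic}, only the input to $y_1$ changes, from $e^w$ to $\varrho e^w+1-\varrho$. Thus $\av{u}=1$ still holds, and $K=\varrho BP$. Boundedness follows as before, with $N-(1-\varrho)z_1$ in place of $N$. The same proof shows that, when $z_1^*\geq z_2^*$, global asymptotic stability is equivalent to $\varrho P\leq\Lambda(\alpha+\beta)$.
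\hfill$\circ$
\end{remark}

\section{Hidden oscillations}
A gain $\beta>\beta_+$ has the same spectrum as the gain $P/\beta<\beta_-$, which is globally stabilizing. Nevertheless, the global dynamics can differ. Borrowing the term from \cite{leonov2013}, we say that \eqref{equ:sys} has a \textit{hidden oscillation} if its equilibrium is locally exponentially stable and there is an orbitally asymptotically stable periodic orbit. Write $\kappa:=z_2^*/z_1^*=\beta/\alpha$.

\begin{theorem}[Local stability need not be global]
\label{thm:hidden}
\mbox{}\par
(i) Let $\gamma_1\neq\gamma_2$. For every sufficiently large $P$, the Hopf bifurcation at $\beta_+$ is subcritical. Hence, for gains slightly above $\beta_+$, a periodic orbit coexists with the locally exponentially stable equilibrium.

(ii) Fix $\alpha$ and $\beta$ with $\kappa^3+\kappa^2-10\kappa>2$, e.g., with $\kappa\geq2.82$. For each $\gamma_1$ in a nonempty open interval, \eqref{equ:sys} has a hidden oscillation for all sufficiently small $\gamma_2$.

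(iii) There is an absolute constant $\kappa_0$ such that, for $\kappa\geq\kappa_0$, the conclusion of (ii) holds for every $\gamma_1$ with
\begin{equation}
\label{equ:window}
2\sqrt{\ln(\kappa)/\kappa}\leq\alpha/\gamma_1\leq1.
\end{equation}
In particular, hidden oscillations occur with the Routh-Hurwitz ratio $P/\Lambda(\alpha+\beta)$ arbitrarily close to $0$.
\end{theorem}
\begin{proof}
Part (i) is a normal form computation, while (ii) and (iii) follow from averaging.

\step{The second Hopf point}
Eliminating $m$, $y_1$ and $y_2$ from \eqref{equ:cyclic} leaves
\begin{align*}
M(D)\big(\dot w+\alpha e^w-\beta e^{-w}\big)+K(e^w-1)=0.
\end{align*}
At $\beta=\beta_+$, parametrize the center manifold by
\begin{align*}
w&=\zeta+\bar\zeta+w_0|\zeta|^2+w_2\zeta^2+\bar w_2\bar\zeta^2+O(|\zeta|^3),\\
\dot\zeta&=i\omega\zeta+c\,\zeta|\zeta|^2+O(|\zeta|^4).
\end{align*}
If $\operatorname{Re}c>0$, small periodic orbits exist on the side where the equilibrium is stable \cite[Chs.~3 and 5]{kuznetsov2004}. Let $\Delta:=\chi/M$, and note that $\Delta(i\omega)=0$ means $\alpha+K/M(i\omega)=-\beta-i\omega$. The coefficients of $|\zeta|^2$, $\zeta^2$ and $\zeta|\zeta|^2$ give, in turn,
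\begin{align*}
w_0&=-1,\qquad w_2=-\tfrac12+(\beta+i\omega)/\Delta(2i\omega),\\
\Delta'(i\omega)c&=(2\beta+i\omega)(w_0+w_2)+i\omega/2.
\end{align*}
Scale time so that $B=1$, and let $P\to\infty$. Then $\alpha\to A$, $\beta\to\infty$ and $\omega\to1$, while $\Delta/\beta$ tends to
\begin{align*}
\Delta_\infty(\lambda):=(\lambda^2+1)(\lambda+A)/M(\lambda),
\end{align*}
locally uniformly away from the roots of $M$. Therefore,
\begin{align*}
c\to\frac{2/\Delta_\infty(2i)-3}{\Delta_\infty'(i)}=\frac{A(A+6i)}{6i(A+i)(A+2i)}.
\end{align*}
The real part of this limit is
\begin{align*}
\frac{A(A^2-4)}{2(A^2+1)(A^2+4)}.
\end{align*}
As $A^2-4=(\gamma_1-\gamma_2)^2>0$, this proves (i).

\step{A slow protein}
Fix $\alpha$, $\beta$ and $\tau:=1/\gamma_1$, and put $\gamma_2=\varepsilon^2$ and $y_2=1-\varepsilon\eta$. Then \eqref{equ:cyclic} has the slow variables $(m,\eta)$, with
\begin{align*}
\dot m=\varepsilon P\eta,\qquad\dot\eta=\varepsilon(1-y_1-\varepsilon\eta),
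\end{align*}
and the fast variables $(w,y_1)$. For $\varepsilon=0$ the latter have the exponentially stable equilibrium $e^w=y_1=u$, where from here on $u=u(m)>0$ is defined by $m=\alpha u-\beta/u$. With $s(u):=\alpha u+\beta/u$ we have $dm=s\,du/u$.

By Fenichel's theorem~\cite{fenichel1979}, over any compact disc in the $(m,\eta)$-plane these equilibria continue, for small $\varepsilon$, to an attracting locally invariant manifold of any prescribed finite smoothness, also in $\varepsilon$. Expanding the invariance equation gives, up to $O(\varepsilon^2)$, $w=\ln(u)-\varepsilon P\eta/s^2$ and $y_1=u-\varepsilon\eta\Psi(u)$, where
\begin{align*}
\Psi(u):=\frac{Pu}{s^2}+\frac{\tau Pu}{s}=\frac{\kappa u^3}{(u^2+\kappa)^2}+\frac{\tau\beta u^2}{u^2+\kappa}.
\end{align*}
In the time $\varepsilon t$, the flow on this manifold is
\begin{align*}
m'=P\eta,\qquad\eta'=1-u+\varepsilon(\Psi(u)-1)\eta+O(\varepsilon^2).
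\end{align*}
For $\varepsilon=0$ it conserves $H:=P\eta^2/2+V(u)$, with
\begin{align*}
V(u):=\tfrac{\alpha}{2}(u-1)^2+\beta\big(1/u-1+\ln(u)\big).
\end{align*}
Up to a factor, $V$ is the controller part of the Lyapunov function in \cite{jongeneel2026}, restricted to $\mu z_1z_2=r$. The function $H$ is proper and strictly convex in $(m,\eta)$.

Let $\mathbb{E}_E$ denote the average over $\{H\leq E\}$ with respect to $dm\,d\eta$. The density of $u$ is proportional to $\sqrt{E-V}\,s/u$. Since $V'=(u-1)s/u$, we have
\begin{equation}
\label{equ:mean}
\mathbb{E}_E[u]=1.
\end{equation}
By Green's theorem, one turn starting at level $E>0$ changes $H$ by
\begin{equation}
\label{equ:turn}
\varepsilon\operatorname{area}\{H\leq E\}\big(\mathbb{E}_E[\Psi]-1\big)+O(\varepsilon^2).
\end{equation}
This holds locally uniformly in $E$, together with any fixed number of derivatives. We claim that there is a hidden oscillation for all small $\varepsilon$ as soon as
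\begin{equation}
\label{equ:criterion}
\Psi(1)<1<\mathbb{E}_E[\Psi]\quad\text{for some }E>0.
\end{equation}

Indeed, $P/\Lambda(\alpha+\beta)\to\Psi(1)$ as $\varepsilon\to0$, so the equilibrium is locally exponentially stable. Next, $\Psi(u)/u\to0$ as $u\to0$ and as $u\to\infty$, while the weight that $\mathbb{E}_E$ gives to a compact $u$-interval tends to $0$ as $E\to\infty$. With \eqref{equ:mean}, this shows that $\mathbb{E}_E[\Psi]\to0$. Hence the analytic function $E\mapsto\mathbb{E}_E[\Psi]-1$ passes from positive to negative at a zero of finite order. For small $\varepsilon$, Rolle's theorem shows that \eqref{equ:turn} has finitely many zeros nearby, and at one of them it passes from positive to negative. This zero is a periodic orbit that is asymptotically stable within the attracting manifold, and thus in $\mathbb{R}^4$. It lies in $\mathbb{R}^4_{>0}$, as $\mu z_2=\beta/u+O(\varepsilon)$. The claim follows.

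\step{Small orbits}
We have $\Psi(1)<1$ if and only if
\begin{equation}
\label{equ:tau}
\tau\beta<(1+\kappa+\kappa^2)/(1+\kappa).
\end{equation}
For the value of $\tau$ that gives equality in \eqref{equ:tau},
\begin{align*}
\Psi''(1)=2\kappa(\kappa^3+\kappa^2-10\kappa-2)/(1+\kappa)^4.
\end{align*}
If this is positive, \eqref{equ:mean} and Jensen's inequality give $\mathbb{E}_E[\Psi]>1$ for some small $E$. Then \eqref{equ:criterion} holds for all slightly smaller $\tau$, which proves (ii).

\step{Large orbits}
Assume \eqref{equ:window}. Then $\tau\beta\leq\kappa$, so \eqref{equ:tau} holds. Let $R:=\sqrt{\kappa\ln(\kappa)}$ and $E:=V(R)$, and write $\{V\leq E\}=[u_-,R]$. By \eqref{equ:mean}, with integrals taken over this interval,
\begin{align*}
\frac{1}{\mathbb{E}_E[u/s]}&=\frac{\int s\sqrt{E-V}\,du}{\int\sqrt{E-V}\,du}\\
&\leq\alpha R+\frac{\beta\sqrt E\,\ln(R/u_-)}{\int\sqrt{E-V}\,du}.
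\end{align*}
On $[1,R]$ we have $E-V\geq(\alpha/2)((R-1)^2-(u-1)^2)$, so the denominator is at least $(\pi/4)\sqrt{\alpha/2}\,(R-1)^2$. As $\kappa\to\infty$, we have $E\sim\beta\ln(\kappa)=\alpha R^2$ and $1/u_-=O(\ln(\kappa))$, and so $\ln(R/u_-)\sim\ln(\kappa)/2$. Altogether,
\begin{align*}
1/\mathbb{E}_E[u/s]\leq\big(1+2\sqrt2/\pi+o(1)\big)\alpha R,
\end{align*}
where the $o(1)$ depends on $\kappa$ only. For $\kappa\geq\kappa_0$ this is less than $2\alpha R$. By \eqref{equ:window},
\begin{align*}
\mathbb{E}_E[\Psi]\geq\tau P\,\mathbb{E}_E[u/s]>\tau\beta/(2R)\geq1,
\end{align*}
which verifies \eqref{equ:criterion}. Finally, $\Psi(1)\leq1/\kappa+\alpha/\gamma_1$. At the left end of \eqref{equ:window}, this tends to $0$ as $\kappa\to\infty$.
\end{proof}

For a large excess of sensor and a slow protein, the two theorems locate the loss of global stability up to a logarithmic factor. The linearization accepts every $\alpha/\gamma_1\leq1$. Theorem~\ref{thm:GAS} guarantees global stability for $\alpha/\gamma_1\leq3/(2\sqrt\kappa)$, as then $P<P^*$. Hidden oscillations are already present at $\alpha/\gamma_1=2\sqrt{\ln(\kappa)/\kappa}$.

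\begin{remark}[Longer cascades]
The proofs of (ii) and (iii) apply to a linear cascade with any number $n\geq2$ of stages, the last one being slow. On the slow manifold, $y_{n-1}=u-\varepsilon\eta\Psi(u)+O(\varepsilon^2)$, now with $\tau=1/\gamma_1+\dots+1/\gamma_{n-1}$. The reduced flow is therefore the same. Its Jacobian at the equilibrium has positive determinant and trace $\varepsilon(\Psi(1)-1)+O(\varepsilon^2)$, so \eqref{equ:criterion} again gives a hidden oscillation.
\hfill$\circ$
\end{remark}

\section{Discussion and conclusion}
For the gene expression loop \eqref{equ:sys}, a design based on the linearization is globally valid provided that $z_1^*\geq z_2^*$. Removing an oscillation by lowering the gain is therefore always safe, whereas raising the gain past $\beta_+$ may only hide it.

Several questions remain. We do not know if hidden oscillations exist for ratios $z_2^*/z_1^*$ between $1$ and the threshold in Theorem~\ref{thm:hidden}~(ii), or for $\gamma_1=\gamma_2$, which is exactly where the limiting coefficient in part (i) vanishes. We have not addressed uniqueness of the periodic orbit for $\beta_-<\beta<\beta_+$. Lastly, our proof of \eqref{equ:key} uses that the loop has four states, so extending Theorem~\ref{thm:GAS} to longer cascades requires a further idea.

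\end{document}
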